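# OPTIMAL EXPONENTS FOR PRIMAL RECOVERY IN DUAL SMOOTHING METHODS FOR LINEAR OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double smoothing technique solves a convex control problem with $n$ linear constraints without discretizing the control. It returns the pointwise minimizer of a regularized Lagrangian at a single multiplier, which we call a response. We determine, up to logarithmic factors, how many pointwise subproblems any method must solve to find a response that is $\epsilon$-optimal and $\epsilon$-feasible. We assume that $n$ is fixed, that the regularizer is the squared Euclidean norm, that the linear data are known and piecewise smooth, and that the nonlinear part of the cost is a time-independent convex black box. The worst-case number is $\epsilon^{-3/2}$ for deterministic methods and $\epsilon^{-1}$ for randomized ones, whereas $\epsilon^{-1/2}$ suffices for a piecewise constant control. For $n=1$, allowing convex combinations of responses lowers the exponents to $1$ and $4/5$. For $n\ge2$, it does not lower them, even if the weights depend on time and involve many smoothing parameters. The lower bounds for responses hold for a single integrator whose controls lie in the unit ball of $R^4$.

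**Key words.** convex optimization, smoothing technique, primal recovery, lower complexity bounds, optimal control, randomized quadrature

**AMS subject classifications.** 90C25, 90C60, 49M29, 65Y20

## 1. Introduction

Consider a linear control system whose state is constrained at finitely many moments. Eliminating the state leads to problems of the form

$$P^*=\min_{u(t)\in S}\Big\{J(u)=\int_0^1[F(u(t))+\langle c(t),u(t)\rangle]\,dt\ :\ \mathcal Au=\int_0^1A(t)u(t)\,dt\in T\Big\},\tag{1.1}$$

where $F$, $S\subset R^m$, and $T\subset R^n$ are convex. A control with values in $S$ is an *$\epsilon$-solution* if $J(u)\le P^*+\epsilon$ and $d(\mathcal Au,T)\le\epsilon$. A multiplier $z\in R^n$ and a smoothing parameter $\mu\ge0$ determine the *response*

$$u_{\mu,z}(t)=\arg\min_{v\in S}\Big\{F(v)+\langle c(t)+A(t)^Tz,v\rangle+\frac\mu2|v|^2\Big\}.\tag{1.2}$$

Devolder, Glineur, and Nesterov [4] showed that $O(\frac1\epsilon\ln\frac1\epsilon)$ dual gradients suffice to find a response that is an $\epsilon$-solution. Their output describes an infinite-dimensional object by $n+1$ numbers. Other dual schemes return an average of responses [11, 13].

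For fixed $n$, the number of gradients says little about how far this result can be improved. The ellipsoid method reduces it to $O(\ln\frac1\epsilon)$. But each gradient is an integral involving a continuum of subproblems (1.2), and an implementation can solve only finitely many of them. We therefore count the subproblems. Our main result is that, for the class defined in section 3, the optimal count is $\epsilon^{-\alpha}$ up to logarithmic factors, with $\alpha$ given in Table 1.

*Table 1. The optimal exponent $\alpha$.*

| Output | Deterministic | Randomized |
|---|---|---|
| one response, $n\ge1$ | $3/2$ | $1$ |
| mixture of responses, $n\ge2$ | $3/2$ | $1$ |
| mixture of responses, $n=1$ | $1$ | $4/5$ |
| explicit control, $n\ge1$ | $1/2$ | $1/2$ |

The last row rests on classical facts and is included for comparison. It shows that recovering the control through (1.2) is polynomially more expensive than solving the problem.

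*Example 1.* Let $S$ be the unit ball of $R^4$, with coordinates numbered from 0 to 3, and let $\beta>0$ be a small absolute constant. For $n\in\{1,2\}$, consider

$$\min_{u(t)\in S}\Big\{\int_0^1[F(u(t))-\beta t\,u_0(t)]\,dt\ :\ \dot x=(u_1,\dots,u_n),\ x(0)=x(1)=0\Big\}.\tag{1.3}$$

This problem has one inspection moment and satisfies the regularity condition of [4, Theorem 6.1] with radius one. The lower bounds in the first three rows hold already for (1.3), with $F\in C^\infty$ and $0\prec\nabla^2F\preceq3I$.

The paper is organized as follows. Section 2 collects standard tools, and section 3 defines the model and states the theorem. Section 4 proves the upper bounds. In section 5 we construct convex costs for which the constraint residual of every response depends linearly on a prescribed perturbation. In section 6 we build a multiscale family of perturbations that no mixture can average out. Section 7 derives the lower bounds, and section 8 compares our results with earlier work.

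## 2. Standard tools

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator and $L^2$ norms. The letter $C$ denotes positive constants that may change from line to line. We use three published facts.

- An $O(1)$-Lipschitz convex function on a ball of radius $O(1)$ in $R^n$ can be minimized to accuracy $\gamma$ with $O(n^2\ln\frac1\gamma)$ evaluations of its value and gradient [12].
- If independent random variables $\xi_j$ range in intervals of lengths $o_j$, then $\mathrm{Prob}(|\sum_j(\xi_j-\mathbb E\xi_j)|\ge\gamma)\le2\exp(-2\gamma^2/\sum_jo_j^2)$ [8].
- If $|a_1|,\dots,|a_k|\ge\gamma$ and the $s_j$ are independent uniform signs, then $\sum_js_ja_j$ lies in any given open interval of length $2\gamma$ with probability at most $k^{-1/2}$ [6].

The next two lemmas are also known in substance; see [14] and [3], respectively.

LEMMA 2.1. *Let $g$ be convex and continuously differentiable on an interval of length at most one, with $|g'|\le C$. The midpoint rule with $K$ equal cells computes $\int g$ with error $O(K^{-2})$. A randomized rule using $O(K)$ values of $g$ and $g'$ has error $O(K^{-5/2}\ln^{1/2}\frac2\gamma)$ with probability at least $1-\gamma$.*

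*Proof.* Let $\kappa_j$ be the increment of $g'$ on the cell $I_j$, and let $\kappa=\sum_j\kappa_j\le2C$. On $I_j$, the function $g$ differs by at most $\kappa_j/K$ from its midpoint tangent and from its chord. This gives the first claim.

For the second, let $\bar g$ be the piecewise linear interpolant; we may assume $\kappa>0$. Draw $j$ with probability $\kappa_j/\kappa$ and then $t$ uniformly in $I_j$. The variable $|I_j|(\bar g-g)(t)\kappa/\kappa_j$ has mean $\int(\bar g-g)$ and lies in $[0,\kappa/K^2]$. Average $K$ independent copies and apply Hoeffding's inequality. ∎

LEMMA 2.2. *Let $\Phi$ be a map defined on all sign vectors of a given length. Suppose that each $s$ has a set $I(s)$ of at most $B$ indices such that $\Phi(s')=\Phi(s)$ whenever $s'$ agrees with $s$ on $I(s)$. Then $\Phi(s)$ can be found by adaptively reading at most $3B^2$ entries of $s$.*

*Proof.* If $\Phi(s')\ne\Phi(s)$, then $s$ and $s'$ differ somewhere on $I(s)\cap I(s')$. Otherwise one vector would agree with $s$ on $I(s)$ and with $s'$ on $I(s')$.

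Perform $2B+1$ rounds. In each, choose $s'$ consistent with the entries read so far, record $\Phi(s')$, and read $s$ on $I(s')$. A round that records a wrong value reads a new entry of $I(s)$. Hence at most $B$ records are wrong, and the majority is correct. ∎

## 3. Problem class and main result

For $p\in R^m$ and $\mu\ge0$, let

$$h_\mu(p)=\max_{v\in S}\Big\{\langle p,v\rangle-F(v)-\frac\mu2|v|^2\Big\},\tag{3.1}$$

and let $w_\mu(p)$ be the maximizer of least norm. With $p_z(t)=-c(t)-A(t)^Tz$, the response is $u_{\mu,z}(t)=w_\mu(p_z(t))$. The smoothed dual objective is $\theta_\mu=\sigma_\mu+\phi_\mu$, where

$$\sigma_\mu(z)=\max_{x\in T}\Big\{\langle x,z\rangle-\frac\mu2|x|^2\Big\},\qquad\phi_\mu(z)=\int_0^1h_\mu(p_z(t))\,dt.$$

The class $\mathcal P(n,N)$ consists of the feasible problems (1.1), with any $m$, that satisfy the following conditions.

- The sets $S$ and $T$ are closed convex subsets of the unit balls, and $F$ is convex and continuous on $S$.
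- The horizon splits into $N$ intervals. On each, $A$ and $c$ are $C^2$, and they and their first two derivatives have norm at most one.
- There is $z^*$ with $|z^*|\le1$ and $\theta_0(z^*)=-P^*$.

Jumps of $A$ are allowed because inspection moments create them.

A method knows all the data except $F$. One *oracle call* returns $h_\mu(p)$ and $w_\mu(p)$ for a pair $(p,\mu)\in R^m\times R_+$ chosen by the method. All other computation is free. A randomized method must respect its budget of calls and succeed with probability at least $2/3$ on every problem. We consider three kinds of output.

- *One response.* The method names $(\mu,z)$, and the control is $u_{\mu,z}$.
- *A mixture.* The method names probability measures $\nu_t$ on $R_+\times R^n$, measurable in $t$, and the control is $u(t)=\int u_{\mu,z}(t)\,\nu_t(d\mu,dz)$.
- *An explicit control.* The method names a measurable function $u:[0,1]\to S$.

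No calls are charged for evaluating the output.

THEOREM 3.1. *Fix $n,N\ge1$ and an entry $\alpha$ of Table 1. Let $M(\epsilon)$ be the least budget of calls with which a method of the corresponding kind finds an $\epsilon$-solution of every problem in $\mathcal P(n,N)$. For all sufficiently small $\epsilon$,*

$$\frac{\epsilon^{-\alpha}}{C\ln^{20}(1/\epsilon)}\le M(\epsilon)\le C\epsilon^{-\alpha}\ln^2\frac1\epsilon,$$

*where $C$ depends only on $n$ and $N$.*

We shall use the basic relations behind [4]. Weak duality gives $\theta_0\ge-P^*$, and clearly $\theta_0-\mu\le\theta_\mu\le\theta_0$. For $\mu>0$, the gradients $\nabla\sigma_\mu(z)\in T$ and $\nabla\phi_\mu(z)=-\mathcal Au_{\mu,z}$ are bounded by one and $\frac1\mu$-Lipschitz. Since $\sigma_\mu(z)\le\langle z,\nabla\sigma_\mu(z)\rangle$, we get

$$d(\mathcal Au_{\mu,z},T)\le|\nabla\theta_\mu(z)|,\qquad J(u_{\mu,z})\le-\theta_\mu(z)+\langle z,\nabla\theta_\mu(z)\rangle.\tag{3.2}$$

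## 4. Upper bounds

It suffices to construct $C\epsilon$-solutions. We take $\mu=\epsilon\le1$ and divide each of the $N$ intervals into $K$ equal cells $I_j$.

### 4.1. Regularity in time and minimization of the dual

LEMMA 4.1. *Let $|z|\le5$. On each of the $N$ intervals, $h_\epsilon(p_z(t))+3t^2$ is convex with a continuous derivative bounded by $12$, and $\int|\dot u_{\epsilon,z}|^2dt\le18/\epsilon$.*

*Proof.* We have $|\dot p_z|,|\ddot p_z|\le6$. By (3.1), the first function is a maximum of convex functions of $t$. Its derivative is $\langle\dot p_z,u_{\epsilon,z}\rangle+6t$. Strong concavity in (3.1) gives

$$\epsilon|w_\epsilon(p)-w_\epsilon(p')|^2\le\langle w_\epsilon(p)-w_\epsilon(p'),p-p'\rangle.$$

Thus $u=u_{\epsilon,z}$ is Lipschitz on the interval, and $\epsilon|\dot u|^2\le\langle\dot u,\dot p_z\rangle$ almost everywhere. Integrate the right side by parts and use $|u|\le1$. ∎

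LEMMA 4.2. *Let $\tilde\phi$ be convex on $R^n$, with a gradient that is bounded by one and $\frac1\epsilon$-Lipschitz. Suppose that for some constant $k$,*

$$|\tilde\phi(z)-\phi_\epsilon(z)-k|\le\epsilon(1+|z|)\quad\text{whenever }|z|\le5.$$

*Then $O(\ln\frac1\epsilon)$ evaluations of $\tilde\phi$ and $\nabla\tilde\phi$ yield a point $z$ with $|z|\le5$ and $|\nabla\sigma_\epsilon(z)+\nabla\tilde\phi(z)|\le6\epsilon$.*

*Proof.* Apply the second smoothing of [4] and put $\Theta=\sigma_\epsilon+\tilde\phi+\frac\epsilon2|\cdot|^2$. For $|z|=5$,

$$\Theta(z)-\Theta(z^*)\ge-\epsilon-8\epsilon+12\epsilon>0.$$

So the global minimizer lies in the ball of radius 5. Minimize $\Theta$ on this ball to accuracy $\epsilon^3/6$. Since $\nabla\Theta$ is $\frac3\epsilon$-Lipschitz, the resulting point has $|\nabla\Theta(z)|\le\epsilon$. ∎

### 4.2. One response

Choose $\tau_j\in I_j$ once, and let $\tilde\phi(z)=\sum_j|I_j|h_\epsilon(p_z(\tau_j))$. Fix $|z|\le5$, and let $o_j$ be the oscillation of $A(t)u_{\epsilon,z}(t)$ on $I_j$. Lemma 4.1 and the Cauchy–Schwarz inequality give

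$$\sum_jo_j^2\le\frac C{\epsilon K},\qquad|\nabla\tilde\phi(z)-\nabla\phi_\epsilon(z)|\le\frac1K\sum_jo_j\le\frac C{K\sqrt\epsilon}.$$

Hence $K=O(\epsilon^{-3/2})$ ensures

$$|\nabla\tilde\phi(z)-\nabla\phi_\epsilon(z)|\le\epsilon\quad\text{for all }|z|\le5.\tag{4.1}$$

Suppose instead that the $\tau_j$ are independent and uniform in their cells. By Hoeffding's inequality, the error at a given $z$ exceeds $\epsilon/2$ with probability at most $2n\exp(-\epsilon^3K^3/C)$. Take a union bound over an $\frac{\epsilon^2}4$-net of the ball, and use the Lipschitz continuity of both gradients. Then (4.1) holds with probability at least $2/3$ for some $K=O(\epsilon^{-1}\ln^{1/3}\frac1\epsilon)$.

Under (4.1), Lemma 4.2 gives $|z|\le5$ with $|\nabla\theta_\epsilon(z)|\le7\epsilon$ after $O(K\ln\frac1\epsilon)$ calls. By (3.2), $u_{\epsilon,z}$ is a $36\epsilon$-solution.

### 4.3. A mixture for one constraint

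Let $n=1$ and $|\zeta|\le4$. Let $z$ be uniform on $[\zeta-\epsilon,\zeta+\epsilon]$, and put

$$D(\zeta)=\mathbb E\,\theta_\epsilon'(z)+\epsilon\zeta=\frac{\theta_\epsilon(\zeta+\epsilon)-\theta_\epsilon(\zeta-\epsilon)}{2\epsilon}+\epsilon\zeta.$$

This function is increasing and $\frac3\epsilon$-Lipschitz. Comparison with $z^*$ gives $\theta_\epsilon'(3)\ge-\epsilon$ and $\theta_\epsilon'(-3)\le\epsilon$, so $D(-4)<0<D(4)$.

Two values of $\phi_\epsilon$ with error $\epsilon^2$ determine $D(\zeta)$ with error $\epsilon$. By Lemmas 2.1 and 4.1, they cost $O(\epsilon^{-1})$ calls deterministically, or $O(\epsilon^{-4/5}\ln^{1/5}\frac1\epsilon)$ calls with failure probability $\epsilon$.

Run bisection until the estimate has absolute value at most $2\epsilon$. If the estimates have the stated accuracy, all earlier signs are correct, so this takes $O(\ln\frac1\epsilon)$ steps. At termination $|\mathbb E\theta_\epsilon'(z)|\le7\epsilon$. The control $u=\mathbb Eu_{\epsilon,z}$ therefore satisfies $d(\mathcal Au,T)\le7\epsilon$. By convexity, (3.2), and $|\theta'_\epsilon|\le2$,

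$$J(u)\le P^*+\epsilon+\mathbb E[z\theta_\epsilon'(z)]\le P^*+31\epsilon.$$

### 4.4. An explicit control

Let $\bar p_j(z)$ be the mean of $p_z$ on $I_j$, and put $\tilde\phi(z)=\sum_j|I_j|h_\epsilon(\bar p_j(z))$. For $|z|\le5$, the mean differs from the midpoint value by $O(K^{-2})$, and $h_\epsilon$ is 1-Lipschitz. Lemmas 2.1 and 4.1 thus give $|\tilde\phi-\phi_\epsilon|\le\epsilon$ on this ball for some $K=O(\epsilon^{-1/2})$.

The function $\sigma_\epsilon+\tilde\phi$ is exactly the smoothed dual objective for controls that are constant on the cells. So (3.2) holds for this function and the control equal to $w_\epsilon(\bar p_j(z))$ on $I_j$. Lemma 4.2 yields a $32\epsilon$-solution in $O(K\ln\frac1\epsilon)$ calls. This completes the upper bounds.

## 5. Convex costs with prescribed responses

Responses depend nonlinearly on $F$, and in a different way for each $\mu$. This makes cancellations within a mixture hard to control. We remove the difficulty by using $\frac12|v|^2$ as a local coordinate, so that $-\mu$ becomes one more linear price.

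### 5.1. The construction

Let $S$ be the unit ball of $R^4$ and $e=(0,0,0,1)$. Fix a smooth function $\chi$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $a>0$, put

$$q(v)=v_3-1+\tfrac12\chi(|v-e|/a)\,|v-e|^2,\qquad\Psi(v)=(v_0,v_1,v_2,q(v)).$$

Then $q(v)=\frac12(|v|^2-1)$ for $|v-e|\le a$, and $q$ is affine for $|v-e|\ge2a$. Moreover, $\|\nabla^2q\|\le C$ and $\|\Psi'-I\|\le Ca$, with $C$ independent of $a$.

We fix $a$ as a sufficiently small absolute constant that is a power of two. Then $\Psi$ is a diffeomorphism of $R^4$ with $\Psi(e)=0$, and both $\Psi$ and $\Psi^{-1}$ are 2-Lipschitz. For $0<\delta\le1$, define

$$b=a/4,\qquad\beta=b/4,\qquad R=b\sqrt\delta,\qquad\varrho=R/4,$$

$$\Delta=\mathrm{diag}(1,\sqrt\delta,\sqrt\delta,\sqrt\delta),\qquad X=\Delta\Psi,\qquad\Omega=(-b,b)\times(-R,R)^3.$$

Note that $X(v)\in\Omega$ implies $|v-e|<a$.

A smooth function $E$ with compact support in $\Omega$ is *admissible* if

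$$\|\nabla^2E\|\le\tfrac12,\qquad|\nabla E|\le R/16,\qquad\partial_3E(y)=0\ \text{ when }y_3=0.$$

For such $E$, let $H(y)=\frac12|y|^2+E(y)$, let $G$ be the convex conjugate of $H$, and put $F_E=G\circ X$.

LEMMA 5.1. *The function $F_E$ is smooth, and $\frac\delta2I\preceq\nabla^2F_E\preceq3I$. Let $p\in R^3$, $\mu\ge0$, and $y=\Delta^{-1}(p,-\mu)$. Let $w^E$ be the maximizer in (3.1) for the cost $F_E$ and the price $(p,0)$.*

1. *If $y\in\Omega$, then $X(w^E)=y+\nabla E(y)\in\Omega$.*
2. *If $y\notin\Omega$, then $w^E=w^0$ and $X(w^E)\notin\Omega$.*

*In both cases $X(w^E)=X(w^0)+\nabla E(y)$.*

*Proof.* The maps $\nabla H$ and $\nabla G$ are mutually inverse diffeomorphisms. They fix every point outside $\Omega$, so they map $\Omega$ onto itself. Also $\frac23I\preceq\nabla^2G\preceq2I$. The chain rule gives

$$\nabla^2F_E=(\Delta\Psi')^T\nabla^2G(X)(\Delta\Psi')+\sqrt\delta\,\partial_3G(X)\,\nabla^2q.$$

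The first term lies between $\frac23(1-Ca)^2\delta I$ and $2(1+Ca)^2I$. Where $\nabla^2q\ne0$, we have $|\partial_3G(X)|\le\max\{|X_3|,R\}\le Ca\sqrt\delta$. So the second term has norm at most $Ca\delta$, and the Hessian bounds follow for small $a$.

On the open set $X^{-1}(\Omega)$, use the coordinates $x=X(v)$. There, problem (3.1) reads

$$\max\{\langle y,x\rangle-G(x)-\mu/2\ :\ x_3\le0\}.\tag{5.1}$$

If $y\in\Omega$, then $x=\nabla H(y)\in\Omega$ is a stationary point of this objective. It is feasible, because $\partial_3H$ increases in $y_3$, vanishes at $y_3=0$, and $y_3\le0$. Thus $X^{-1}(x)$ is a feasible stationary point of the strictly concave objective in (3.1). This proves the first statement.

Let $y\notin\Omega$. If $X(w^0)$ belonged to $\Omega$, it would be a local maximizer of (5.1) with $G=\frac12|\cdot|^2$. It would then equal $y$, a contradiction. So $X(w^0)\notin\Omega$, and $F_E$ and $F_0$ have the same value and gradient at $w^0$. Hence $w^0$ also satisfies the optimality condition for $F_E$. ∎

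### 5.2. Accurate mixtures are concentrated

Consider (1.3) with $F=F_E$. When $n=1$, put $z_2=0$. The point $y$ associated with $u_{\mu,z}(t)$ is

$$y(t,\mu,z)=\big(\beta t,\,-z_1/\sqrt\delta,\,-z_2/\sqrt\delta,\,-\mu/\sqrt\delta\big).$$

For a mixture, let $\bar\nu$ denote the probability measure $dt\,\nu_t(d\mu,dz)$.

LEMMA 5.2. *This problem belongs to $\mathcal P(n,1)$. If a mixture is an $\epsilon$-solution, then*

$$\bar\nu\{|y_1|,|y_2|,|y_3|<\varrho\}\ge1-C\sqrt{\epsilon/\delta}.$$

*Proof.* Since $F_E$ is strongly convex, $\theta_0$ is differentiable, with gradient $-\mathcal Au_{0,z}$. If $|z|_\infty=b\delta$, then $y(t,0,z)$ lies on the boundary of $\Omega$. Lemma 5.1 and continuity give $X(u_{0,z}(t))=y$, so $\nabla\theta_0(z)=z/\delta$. Hence $\theta_0$ has a minimizer $z^*$ with $|z^*|_\infty<b\delta$. The control $u^*=u_{0,z^*}$ is feasible and minimizes the Lagrangian. This proves the first claim.

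By Lemma 5.1, $X_3(u^*(t))=0$, which means $|u^*(t)|=1$. The equation $\mathcal Au^*=0$ gives $|z_i^*|/\sqrt\delta\le\sup|\nabla E|\le R/16$. Therefore

$$|X_0(u^*(t))|\le b/2,\qquad|X_i(u^*(t))|\le R/8\quad(i=1,2,3).\tag{5.2}$$

Let the mixture $u$ be an $\epsilon$-solution. Strong convexity yields

$$\tfrac\delta4\|u-u^*\|^2\le J(u)+\langle z^*,\mathcal Au\rangle-P^*\le2\epsilon.$$

All responses lie in the unit ball, while $u^*$ lies on its boundary. Consequently,

$$\int|u_{\mu,z}(t)-u^*(t)|^2d\bar\nu\le2\langle u^*-u,u^*\rangle_{L^2}\le C\sqrt{\epsilon/\delta}.$$

So $|u_{\mu,z}(t)-u^*(t)|<b/32$ outside a set of measure $C\sqrt{\epsilon/\delta}$. Whenever this inequality holds, (5.2) shows that $X(u_{\mu,z}(t))$ lies in $\Omega$ and that its last three coordinates are smaller than $3R/16$ in absolute value. Lemma 5.1 then gives $|y_i|<R/4$ for $i=1,2,3$. ∎

## 6. Perturbations that survive averaging

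Let $\alpha\in\{\frac45,1,\frac32\}$ be the exponent to be proved, and put $\Lambda=2\log_2\frac1\epsilon$. Choose a power of four $\delta$ and a power of two $\ell$ with

$$\Lambda^7\epsilon\le\delta<4\Lambda^7\epsilon,\qquad\Lambda^{14}\epsilon^\alpha\le\ell<2\Lambda^{14}\epsilon^\alpha.\tag{6.1}$$

Then $\beta$ and $\varrho$ are powers of two, and $\ell/\varrho\to0$ as $\epsilon\to0$. From now on $\epsilon$ is sufficiently small. In the space of $(y_0,y_1,y_2)$, let

$$W=[0,\beta)\times[-\varrho,\varrho)^2,\qquad W'=[0,\beta)\times[-2\varrho,2\varrho)^2.$$

### 6.1. Atoms

A *scale* is a power of two $r\in[\ell,\varrho/2]$. There are at most $\Lambda$ scales. At scale $r$, partition $W'$ into cubes $Q=r(k+[0,1)^3)$ with $k\in\mathbb Z^3$. A *slab* consists of the cubes with a given $k_0$. A *column of direction* $i\in\{1,2\}$ consists of the cubes with given values of the two indices other than $k_i$.

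Fix a smooth $\psi:R\to[0,1]$ that equals one on $[0,1]$ and has support in $(-1,2)$. Put $\psi_Q(y)=\prod_{j=0}^2\psi(y_j/r-k_j)$. At each scale, $\sum_Q\psi_Q\le27$. For $Q,Q'$ in one column of direction $i$, let $f_{Q,Q'}$ be the compactly supported function with

$$\partial_if_{Q,Q'}=r(\psi_Q-\psi_{Q'}).$$

Its support lies in the convex hull of the supports of $\psi_Q$ and $\psi_{Q'}$. Its derivatives of orders $0,1,2$ are bounded by $Cr^2$, $Cr$, and $C$, regardless of the distance between the cubes.

Call $f_{Q,Q'}$ an *atom* if the $i$th indices of $Q$ and $Q'$ are $j2^d$ and $(j+1)2^d$ for some integers $j$ and $d\ge0$. We need two properties.

**(A1)** Every point lies in the supports of at most $B=C\Lambda^2$ atoms. Indeed, the overlap is bounded for each choice of $r$, $i$, and $d$.

**(A2)** If $Q$ precedes $Q'$ in a column, then $f_{Q,Q'}$ is a sum of at most $2\Lambda$ atoms of that column. This follows by splitting the interval of indices into maximal dyadic intervals.

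### 6.2. Many atoms have large coefficients

LEMMA 6.1. *Let $\pi$ be a measure on $R^3$ of mass at most one. Suppose that its $y_0$-marginal has density at most $1/\beta$ and that $\pi(W)\ge1-\Lambda^{-3}$. Then there are a direction $i$ and at least $1/(C\Lambda^2\ell)$ atoms $f$ with $|\int\partial_if\,d\pi|\ge g$, where we may take:*

(a) *$g=\ell^2/(C\Lambda)$ in general;*

(b) *$i=1$ and $g=\ell^3/(C\Lambda\varrho)$, if $\pi$ is supported on $\{y_2=0\}$;*

(c) *$i=1$ and $g=\ell^2/(C\Lambda)$, if $\pi$ is the uniform probability measure on a segment $[0,\beta)\times\{(y_1,0)\}\subset W$.*

*Proof.* Fix for the moment a scale $r$ and a threshold $\lambda>0$. Call a column meeting $W$ *good* if one of its cubes $Q'$ has $\int\psi_{Q'}d\pi\le\lambda/2$, and *bad* otherwise. Suppose that a good column of direction $i$ contains a cube $Q$ with $\pi(Q)\ge\lambda$. Then $\int\partial_if_{Q,Q'}d\pi\ge r\lambda/2$. By (A2), this column has an atom with

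$$\Big|\int\partial_if\,d\pi\Big|\ge\frac{r\lambda}{4\Lambda}.\tag{6.2}$$

A column meeting $W$ has $2\varrho/r$ cubes in $W$. It also has at least $\varrho/(2r)$ cubes $Q'$ for which $\psi_{Q'}$ vanishes on $W$. Since the mass outside $W$ is at most $\Lambda^{-3}$,

$$\#\{\text{bad columns}\}\le\frac{Cr}{\Lambda^3\lambda\varrho},\qquad\#\{\text{cubes of }W\text{ in bad columns}\}\le\frac C{\Lambda^3\lambda}.\tag{6.3}$$

(a) We first select the scale. Put $\lambda_r=\ell^2/r$. Start with the cubes of side $\varrho/2$ in $W$. Subdivide a cube of side $r$ into eight whenever its mass exceeds $128\Lambda\lambda_r$. The process ends no later than at side $\ell$, since a cube of that side has mass at most $\ell/\beta\le128\Lambda\lambda_\ell$.

Call a final cube of side $r$ *light* if its mass is less than $\lambda_r$. The light cubes of side $\varrho/2$ have total mass at most $C\ell^2/\varrho^2\le1/8$. At any smaller scale $r$, each final cube has a parent of mass greater than $64\Lambda\lambda_r$. There are at most $1/(64\Lambda\lambda_r)$ such parents, so the light cubes of side $r$ have total mass at most $1/(8\Lambda)$. Altogether, light cubes carry mass at most $1/4$.

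Hence, at some scale $r$, the final cubes that are not light carry mass at least $1/(2\Lambda)$. Fix this $r$ and let $\lambda=\lambda_r$. There are at least $1/(256\Lambda^2\lambda)$ such cubes. Discard those that lie in a bad column of either direction. By (6.3), at least $1/(512\Lambda^2\lambda)$ remain.

Suppose that slab $j$ contains $m_j$ of the remaining cubes. Each has mass at least $\lambda$, so

$$m_j\le\frac r{\beta\lambda}=\frac{r^2}{\beta\ell^2}.$$

Within a slab, a cube is determined by its two columns. These $m_j$ cubes therefore occupy at least $\sqrt{m_j}\ge m_j\sqrt\beta\,\ell/r$ columns. Summing over the slabs, the number of occupied columns is at least

$$\frac{\sqrt\beta\,\ell}r\cdot\frac r{512\Lambda^2\ell^2}=\frac1{C\Lambda^2\ell}.$$

All of them are good, and at least half have the same direction. Now apply (6.2), with $r\lambda=\ell^2$.

(b) Take $r=\ell$ and $\lambda=\ell^2/(8\beta\varrho)$. There are $2\beta\varrho/\ell^2$ cubes in $W$ that meet $\{y_2=0\}$, so those of mass less than $\lambda$ carry at most $1/4$. The others carry at least $1/2$. They thus occupy at least $\beta/(2\ell)$ slabs, and as many columns of direction 1. By (6.3), only $C/(\Lambda^3\ell)$ columns are bad. Apply (6.2) to the rest.

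(c) Take $r=\ell$ and $\lambda=\ell/\beta$. Each of the $\beta/\ell$ slabs contains a cube of mass $\lambda$. No column is bad, because there is no mass outside $W$. Apply (6.2) in direction 1. ∎

## 7. Lower bounds

### 7.1. Responses and mixtures

We treat three cases, matching Lemma 6.1: (a) mixtures with $n=2$; (b) mixtures with $n=1$; (c) one response with $n=1$. Cases (a) and (c) extend to larger $n$ by adding zero rows to $A$.

*The instances.* Fix a smooth $\omega:R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and has support in $(-1,1)$. Given a sign $s_f$ for each atom $f$, put

$$E_s(y)=\Lambda^{-3}\,\omega(y_3/R)\sum_fs_ff(y_0,y_1,y_2).\tag{7.1}$$

This function has compact support in $\Omega$. By (A1) and $r\le R$, we have $\|\nabla^2E_s\|\le C/\Lambda$ and $|\nabla E_s|\le CR/\Lambda$. Also $\omega'(0)=0$. So $E_s$ is admissible, and we consider (1.3) with $F=F_{E_s}$.

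*Information in one call.* Fix any query $(p,\mu)\in R^4\times R_+$. Let $w$ be the maximizer for the signs $s$, and let $y=\nabla G(X(w))$. Suppose that $s'$ agrees with $s$ on the atoms whose supports contain $(y_0,y_1,y_2)$; there are at most $B$ of these. Then the two functions $H$ have the same value and gradient at $y$. The same follows for their conjugates at $X(w)$, and for the two costs at $w$. By strict convexity, the oracle gives the same answer for $s'$ as for $s$.

By Lemma 2.2, a deterministic method with $M$ calls can therefore be simulated by a decision tree that reads at most $3B^2M$ signs.

*The residual.* At a leaf of the tree, the output $\bar\nu$ is fixed. Let $\pi$ be the image of the measure $\omega(y_3/R)\bar\nu$ under the map $(y_0,y_1,y_2)$. It has mass at most one, and its first marginal has density at most $1/\beta$. By Lemma 5.1, for $i\le n$,

$$(\mathcal Au)_i=d_i+\Lambda^{-3}\delta^{-1/2}\sum_fs_f\int\partial_if\,d\pi,\tag{7.2}$$

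where $d_i$ depends only on the leaf. This identity is exact.

Suppose that the output is an $\epsilon$-solution for at least one $s$ reaching the leaf. Lemma 5.2 and (6.1) give $\pi(W)\ge1-C\Lambda^{-7/2}\ge1-\Lambda^{-3}$. In case (c), the coordinates $y_1,y_2,y_3$ are constant, so the event in Lemma 5.2 has full measure and $\pi$ is uniform on a segment in $W$.

Lemma 6.1 now shows that, for some $i\le n$, at least $L$ signs enter (7.2) with coefficients of absolute value at least $\gamma$, where

$$L=\frac1{C\Lambda^2\ell},\qquad\gamma=\frac1{C\Lambda^{11}}\cdot\begin{cases}\ell^2\epsilon^{-1/2}&\text{in cases (a) and (c)},\\ \ell^3\epsilon^{-1}&\text{in case (b)}.\end{cases}$$

Assume that $3B^2M\le L/2$. Then at least $L/2$ of these signs have not been read.

*Deterministic methods.* Take $\alpha=3/2$ in cases (a) and (c), and $\alpha=1$ in case (b). By (6.1), $L\gamma\ge\Lambda\epsilon/C>2\epsilon$. Changing only unread signs moves (7.2) over a range of at least $L\gamma$. Hence the output is not $\epsilon$-feasible for some instance reaching the leaf.

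*Randomized methods.* Take $\alpha=1$ in cases (a) and (c), and $\alpha=4/5$ in case (b). Now (6.1) gives $\sqrt L\,\gamma\ge\Lambda\epsilon/C$. Draw $s$ uniformly and fix the random seed of the method. Conditionally on a leaf, the unread signs are independent and uniform. If success is possible at that leaf, the third fact of section 2 gives

$$\mathrm{Prob}\big(|(\mathcal Au)_i|\le\epsilon\ \big|\ \text{leaf}\big)\le\frac{2+\epsilon/\gamma}{\sqrt{L/2}}<\frac12.$$

Averaging over leaves and seeds, we find an instance on which the success probability is below $2/3$.

In both cases a correct method must have

$$M>\frac L{6B^2}\ge\frac{\epsilon^{-\alpha}}{C\Lambda^{20}}.$$

*Remark 1.* For one response, the lower bounds hold without logarithms. Replace the atoms by the functions $f_{Q,Q'}$ with $Q\subset W$ of side $\ell$ and $Q'=Q+(0,2\ell,0)$. Their overlap is bounded, so $B$ and the prefactor in (7.1) can be constants. A large constant ratio $\delta/\epsilon$ suffices in Lemma 5.2 to place the segment in $W$. Each of the $\beta/\ell$ slabs then supplies a function with $\int\partial_1f\,d\pi=\ell^2/\beta$. Taking $\ell$ to be a large constant multiple of $\epsilon^\alpha$, the same argument gives $M\ge\epsilon^{-3/2}/C$ for deterministic methods and $M\ge\epsilon^{-1}/C$ for randomized ones.

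### 7.2. Explicit controls

Take $S=[-1,1]$, $A=0$, $T=\{0\}$, and $c(t)=-t$. Fix a smooth function $\eta\not\equiv0$ with support in $(0,1)$ and $|\eta''|\le\frac12$, and let

$$F_s(v)=\tfrac12v^2+K^{-2}\sum_{j=0}^{K-1}s_j\,\eta(Kv-j).$$

We have $F_s'(v)=v$ at the points $j/K$ and for $v\le0$. Hence the cell containing the answer to a query is known in advance, and the answer depends on at most one sign.

The optimal control is $u_s=(F_s')^{-1}$. On $[j/K,(j+1)/K]$ it depends only on $s_j$. By scaling, the two candidates on this cell are at squared $L^2$ distance $K^{-3}/C$. Strong convexity shows that an $\epsilon$-solution satisfies $\|u-u_s\|^2\le4\epsilon$. Choosing the nearer candidate on each cell therefore recovers all but $C\epsilon K^3$ signs.

Let $K$ be a small constant multiple of $\epsilon^{-1/2}$, so that this number is at most $K/8$. For uniform $s$, a method with at most $K/2$ calls leaves at least $K/2$ signs unread. Each is guessed wrongly with probability $1/2$, independently of the others. Its success probability thus tends to zero with $\epsilon$. This completes the proof of Theorem 3.1. ∎

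## 8. Comparison with the literature and conclusion

Dual smoothing methods are usually analyzed by counting full dual gradients. Double smoothing needs $O(\frac1\epsilon\ln\frac1\epsilon)$ of them [4]; see [2] for an extension to Fenchel duals. Averaging gives $O(\frac1\epsilon)$ [11, 13]. The logarithm can also be removed without averaging, by running a fast gradient method and then the method of Kim and Fessler [9] for reducing the gradient norm. Ouyang and Xu [15] proved lower bounds of order $\frac1\epsilon$ for first-order methods on linearly constrained problems. Their examples have a number of constraints that grows as $\epsilon$ decreases, whereas ours have one or two.

The effect of inexact oracles on gradient methods is studied in [5], and Sutter [16] applies dual smoothing to infinite-dimensional problems in which gradients require integration. These works analyze particular schemes. We know of no earlier lower bound on the number of pointwise subproblems needed for primal recovery by an arbitrary method.

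Several of our ingredients are classical. Stratified sampling and lower bounds from randomly signed bumps are standard in the theory of quadrature; see Bakhvalov [1]. The randomized order $K^{-5/2}$ for convex integrands is due to Novak and Petras [14]. The second-order accuracy behind the last row of Table 1 is known from the discretization of linear differential inclusions; see Veliov [17]. The count of occupied columns in Lemma 6.1 is the planar case of the Loomis–Whitney inequality [10].

Lower bounds for quadrature concern a fixed integral, and they do not imply our results on mixtures. A recovery method chooses the integral after seeing the oracle answers. Section 4.3 shows that this freedom has real value, since an average of derivatives over an interval needs only two function values. Lemma 6.1 shows that in dimension two no choice of measure improves the exponent. Lemma 5.1 makes this conclusion hold for all smoothing parameters at once.

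The scope of Theorem 3.1 should be kept in mind. It is a worst-case statement, and the hard costs depend on $\epsilon$. It does not apply when the dual integrals are available in closed form, as they can be for structured problems in the variational discretization of Hinze [7]. It concerns the regularizer $\frac12|v|^2$ used in [4], and does not cover outputs defined through a moving prox-center. We have not optimized the powers of the logarithm or the control dimension.

Within this model, the output of the double smoothing technique can be computed from about $\epsilon^{-3/2}$ subproblems deterministically and about $\epsilon^{-1}$ with randomization, and neither exponent can be lowered. Dispensing with averaging, which costs a logarithmic factor in the iteration count of [4], costs a power of $1/\epsilon$ in subproblems when there is one constraint and at most logarithmic factors when there are more.
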